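# Lower Bounds for Sample Compression Scheme Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attias, Hanneke and Ramaswami reduced sample compression for multiclass classification and regression to binary sample compression. Their general reductions multiply the compression size by $\log|\mathcal Y|$ and $\log(1/\epsilon)$, and they asked whether a constant factor suffices. We show that it does not suffice for partial concept classes, and hence for any black-box reduction. (1) There is a multiclass class whose one-versus-all class has a compression scheme of size $3$, although the class itself has no scheme of bounded size. The same holds for exact regression, with binary size $6$. (2) For $\epsilon$-approximate regression, a factor of $\Omega(\log^*(1/\epsilon))$ is necessary, and this bound is tight. (3) For finite label sets, a factor of $\Omega(\sqrt{\log\log|\mathcal Y|})$ is necessary, which is tight up to squaring. In our constructions, a negative example can reveal information that no small set of correctly labeled examples reveals.

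## 1 Introduction

A sample compression scheme keeps a few examples and a few bits from a labeled sample, and recovers all of its labels from them (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). Most work on the optimal size of such schemes concerns binary labels, so it matters whether binary results carry over to other learning problems.

Attias, Hanneke and Ramaswami (2024), henceforth AHR, gave a general way to carry them over. They replace each example $(x,y)$ by binary examples that answer the questions "is the label equal to $z$?" or "is the label at most $\theta$?", and apply a binary scheme. A binary scheme of size $k$ yields a multiclass scheme of size $O(k\log|\mathcal Y|)$ and an $\epsilon$-approximate regression scheme of size $O(k\log(1/\epsilon))$ (their Theorems 3.2 and 4.2). The extra factors pay for naming $z$ or $\theta$, which do not occur in the original sample. AHR remove these factors when the binary scheme is proper, stable, or a majority vote. Their Open Problems 3.3 and 4.6 ask whether the factors can always be removed, and whether exact regression also reduces to the binary case.

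The two general reductions never inspect the concept class. In particular, they apply to partial concept classes, whose concepts may be undefined on part of the domain (Alon, Hanneke, Holzman and Moran, 2021). We prove that at this level of generality the answers are negative.

### 1.1 Our Results

For a partial class $\mathcal C$, let $\mathcal C_{\mathcal Y}$ and $\mathcal C_\le$ be the binary classes of equality questions and threshold questions (Definition 2.2). All lower bounds below hold for every scheme for $\mathcal C$, however it is constructed.

**Multiclass classification (Section 3).**

- There is a class with $\mathcal Y=\mathbb N$ such that $\mathcal C_{\mathcal Y}$ has a scheme of size $3$, while $\mathcal C$ has no scheme of bounded size (Theorem 3.1).
- For every large finite $\mathcal Y$, there is a class such that $\mathcal C_{\mathcal Y}$ has a scheme of size $k$, while $\mathcal C$ requires size $\Omega(k\sqrt{\log\log|\mathcal Y|})$ (Theorem 3.2).

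**Regression (Section 4).**

- There is a $[0,1]$-valued class such that $\mathcal C_\le$ has a scheme of size $6$, while $\mathcal C$ has no exact scheme of bounded size (Theorem 4.1).
- For every $\ell_p$ loss and every small $\epsilon$, there is a class such that $\mathcal C_\le$ has a scheme of size $k$, while $\epsilon$-approximate compression of $\mathcal C$ requires size $\Omega(k\log^*(1/\epsilon))$ (Theorem 4.2).

Appendix B gives reductions with factors $O(\log\log|\mathcal Y|)$ and $O(\log^*(1/\epsilon))$. These are short halving arguments, included to show how sharp the lower bounds are, and we claim no priority for them. The optimal factors are therefore as follows.

| Problem | Factor in AHR | Optimal factor |
|---|---|---|
| Multiclass, finite $\mathcal Y$ | $O(\log\lvert\mathcal Y\rvert)$ | $(\log\log\lvert\mathcal Y\rvert)^{\Theta(1)}$ |
| $\epsilon$-approximate regression | $O(\log(1/\epsilon))$ | $\Theta(\log^*(1/\epsilon))$ |
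| Infinite $\mathcal Y$, or exact regression | open | no finite bound |

The same lower bounds hold for black-box reductions that are only required to work on total classes (Lemma 2.4). The open problems of AHR are stated for total classes and allow arbitrary methods. We do not settle them in that form, but we show that a positive solution cannot be black-box.

### 1.2 Other Related Work

Moran and Yehudayoff (2016) proved that every total class of VC dimension $d$ has a scheme of size $2^{O(d)}$. Cai et al. (2026) obtained size $O(d^2\log^2 d)$ with a weighted majority vote. They observed that this gives near-quadratic bounds in the graph dimension and, for approximate regression, in the pseudo-dimension. An unbounded separation such as Theorem 3.1 is thus impossible for total classes.

Two of the special assumptions of AHR are now known to be incompatible with linear size. Proper schemes can require size $2^{\Omega(d)}$ (Hanneke and Shaeiri, 2026), and stable schemes can require size $\Omega(d^2)$ (Benevides et al., 2026). This adds to the interest of reductions that accept an arbitrary binary scheme.

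The closest earlier lower bounds begin with a partial binary class of VC dimension one that has no bounded scheme (Alon et al., 2021). Pabbaraju (2024) derived a learnable multiclass class with no bounded scheme, and Pabbaraju (2026) obtained the bound $\Omega(\sqrt{\log|\mathcal Y|})$ at Natarajan dimension one. In those examples the binary problem is already hard, so they give no lower bound on the cost of a reduction.

We follow Hanneke and Shaeiri (2026) in drawing a random sample of fixed length, hiding a secret from each small set of positions, and taking a union bound over messages. We also use secret sharing (Shamir, 1979), perfect hashing (Fredman and Komlós, 1984), and digraphs in which every small set has a common out-neighbor (Erdős, 1963; Anbalagan et al., 2015).

## 2 Preliminaries

Logarithms are in base $2$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^*x$ be the least $i$ with $\mathrm{tow}(i)\ge x$.

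A *partial class* is a set $\mathcal C\subseteq(\mathcal Y\cup\{\star\})^{\mathcal X}$, where $\star$ means undefined. It is *total* if $\star$ never occurs. A finite sample $(x_i,y_i)_{i\le n}$ with labels in $\mathcal Y$ is *realizable* if some $c\in\mathcal C$ has $c(x_i)=y_i$ for all $i$.

**Definition 2.1 (Sample Compression Schemes).** A scheme consists of maps $\kappa$ and $\rho$. On a realizable sample $S$, the *message* $\kappa(S)$ is a sequence of examples from $S$, with repetitions allowed, together with a bit string. The hypothesis $h=\rho(\kappa(S))$ is a function $\mathcal X\to\mathcal Y$. The scheme has *size* $k$ if the number of examples plus the number of bits is always at most $k$.

The scheme is *exact* if $h(x_i)=y_i$ for all $i$, and this is the default. For $\mathcal Y=[0,1]$, it is *$\epsilon$-approximate* for the $\ell_p$ loss if $\frac1n\sum_i|h(x_i)-y_i|^p\le\epsilon$. For $p=\infty$ we require $\max_i|h(x_i)-y_i|\le\epsilon$.

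**Definition 2.2 (The Binary Classes).** The class $\mathcal C_{\mathcal Y}$ consists of the functions $(x,z)\mapsto\mathbb 1[c(x)=z]$ for $c\in\mathcal C$. When $\mathcal Y=[0,1]$, the class $\mathcal C_\le$ consists of the functions $(x,\theta)\mapsto\mathbb 1[c(x)\le\theta]$. In both cases the value is $\star$ if $c(x)=\star$.

**Definition 2.3 (Black-Box Reductions).** A black-box reduction consists of a compression procedure and a reconstruction procedure. They know $k$, $\mathcal Y$ and $\epsilon$, but not the class or its domain $\mathcal X\subseteq\mathbb N$. They may query the compression map of a binary scheme of size $k$, and evaluate its hypotheses on any message.

Queries may use arbitrary labels, thresholds and bits, but only instances that occur in the procedure's own input. This input is the sample for compression, and the message and a test point for reconstruction. The procedures must form a valid scheme for every total class and every scheme of size $k$ for its binary class.

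Theorems 3.2 and 4.2 of AHR are proved by reductions of this kind, as are the bounds in Appendix B.

**Lemma 2.4 (From Partial Classes to Black-Box Reductions).** *Suppose a black-box reduction turns binary schemes of size $k$ into schemes of size $k'$. Then every partial class on a countable domain whose binary class has a scheme of size $k$ has a scheme of size $k'$.*

**Proof.** Run the reduction with the given binary scheme. Let $S$ be realized by $c$, and let $\mathcal X_c$ be the set on which $c$ is defined. Then $\{c\}$ is a total class on $\mathcal X_c$, and the binary scheme restricts to a valid scheme for its binary class. Compressing $S$ and predicting at its points involve only queries about instances in $\mathcal X_c$. The guarantee for this total class therefore applies. ∎

## 3 Compression for Multiclass Classification

**Theorem 3.1 (Multiclass, Infinite Label Set).** *There is a partial class $\mathcal C$ on a countable domain, with $\mathcal Y=\mathbb N$, such that $\mathcal C_{\mathcal Y}$ has a scheme of size $3$ and $\mathcal C$ has no scheme of bounded size.*

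**Theorem 3.2 (Multiclass, Finite Label Set).** *For every sufficiently large finite $\mathcal Y$, there are a finite partial class $\mathcal C$ and an integer $k=\Theta(\sqrt{\log\log|\mathcal Y|})$ such that $\mathcal C_{\mathcal Y}$ has a scheme of size $k$, while every scheme for $\mathcal C$ has size $\Omega(k\sqrt{\log\log|\mathcal Y|})$.*

The idea is that two points determine a line and one point does not. Each label is wrapped in $R$ nested codes. Each code depends on a secret, which two codewords determine but a single codeword does not. Each secret can also be read from a small set of instances, called a key, and a short message cannot contain keys for all the secrets.

A binary scheme selects the wrong label that passes the largest number $r$ of code checks. Together with the true label, it reveals the first $r$ secrets. One key then supplies secret $r+1$, which suffices to reject every wrong label in the sample. A multiclass scheme cannot transmit this wrong label.

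### 3.1 Frames and Layers

A frame specifies which instances share which information.

**Definition 3.3 (Frames).** A frame with positive integer parameters $(t,a,s,g,R)$, where $a\le t$, consists of:

- a set $V=V_1\sqcup\dots\sqcup V_g$ of $n>t$ *vertices*, divided into $g$ *parts*;
- a relation "$u$ *informs* $v$" on ordered pairs of distinct vertices;
- for every part $\gamma\in[g]$ and *level* $j\in[R]$, a family $\mathcal K_{\gamma,j}$ of nonempty sets of at most $s$ vertices, called *keys*.

Call a nonempty set $A\subseteq V$ *easy* if it has a subset $Z$ of size at most $s$ such that every vertex of $A\setminus Z$ is informed by a vertex of $Z$. We require the following.

- **(F1)** Of any two distinct vertices, at least one informs the other.
- **(F2)** If a nonempty set $A$ is not easy, then for every $(j_1,\dots,j_g)\in[R]^g$, some $K\subseteq A$ belongs to $\mathcal K_{\gamma,j_\gamma}$ for all $\gamma$.
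- **(F3)** For every $T\subseteq V$ with $|T|\le t$, there are $\gamma$, $j$ and $v\in V_\gamma\setminus T$ such that $|T\cap V_\gamma|\le a$, no vertex of $T$ informs $v$, and $T\cup\{v\}$ contains no member of $\mathcal K_{\gamma,j}$.

If $A$ is not easy, then every $v\in A$ has an informant in $A$. Otherwise, by (F1), we could take $Z=\{v\}$.

**Lemma 3.4 (Existence of Frames).**

*(a) For every $t\ge1$, there is a frame with $s=g=1$, $a=t$, and some finite $R$.*

*(b) For every sufficiently large even $R$ and each $g\in\{1,R\}$, there is a frame with $t=R^2/2$, $a=t/g$, $s=R$, and $\log n=O(R^5)$.*

The proof is in Appendix A.

Fix a frame, and let $b=\lceil t\log(n+1)\rceil+t+2$. Identify $V$ with a subset of the field $\mathbb F=\mathbb F_{2^b}$. Let $G$ be the additive group of polynomials over $\mathbb F$ of degree at most $a$, so that $\log|G|=(a+1)b$.

**Definition 3.5 (Layers).** A layer from a finite set $E$ to a finite set $E'$ consists of a finite abelian group $W$ of *secrets*, a homomorphism $\mu:W\to G$, and maps $f_{v,P}:E\to E'$ for $v\in V$ and $P\in W$. We require the following.

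- **(L1)** The *codeword* $f_{v,P}(e)$ determines $e$, without knowledge of $P$.
- **(L2)** If $e\ne e'$, then $v$, $f_{v,P}(e)$ and $f_{v,P}(e')$ determine $P$.
- **(L3)** Given $U\subseteq V$ with $|U|\le a$, elements $e_u\in E$ for $u\in U$, and $D\in G$, there is $\Delta\in W$ with $\mu(\Delta)=D$ such that $f_{u,P+\Delta}(e_u)=f_{u,P}(e_u)$ for all $P\in W$ and $u\in U$.

Thus two codewords at one vertex reveal $P$, while single codewords at $a$ vertices reveal nothing about $\mu(P)$.

**Lemma 3.6 (Polynomial Layers).** *For every finite $E$, there is a layer from $E$ to a set $E'$ with*
$$\log|E'|\le 2^{O(a)}\log n\cdot\max\{\log|E|,\log|G|\}.$$

**Proof.** Let $\mathbb K$ be the smallest field of characteristic $2$ with at least $\max\{|E|,|G|\}$ elements. Embed $E$ in $\mathbb K$, and fix an additive surjection $\pi:\mathbb K\to G$.

A random map $V\to[a]$ is injective on a given $a$-set with probability $a!/a^a\ge\exp(-a)$. By a union bound, there is a family $\mathcal H$ of $2^{O(a)}\log n$ maps $V\to[a]$ such that each set of at most $a$ vertices is mapped injectively by some member.

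A secret is a tuple $P=(P_h)_{h\in\mathcal H}$ of multilinear polynomials in $\mathbb K[X_1,\dots,X_a]$. Define
$$f_{v,P}(e)=\Big(e,\ \big(P_h|_{X_{h(v)}=e}\big)_{h\in\mathcal H}\Big),\qquad \mu(P)=\pi\Big(\sum_{h}\text{coefficient of }X_1\cdots X_a\text{ in }P_h\Big).$$
A codeword consists of $1+2^{a-1}|\mathcal H|$ field elements, which gives the size bound. Property (L1) is immediate. Property (L2) holds because each $P_h$ is affine in $X_{h(v)}$.

For (L3), choose $h$ injective on $U$ and $\lambda$ with $\pi(\lambda)=D$. Set
$$\Delta_h=\lambda\prod_{u\in U}(X_{h(u)}-e_u)\prod_{i\notin h(U)}X_i,$$
and set the other components of $\Delta$ to zero. Then $\mu(\Delta)=D$, and $\Delta_h$ vanishes under each substitution $X_{h(u)}=e_u$. ∎

### 3.2 The Concept Class

Start with $E_R=\mathbb F$. For $j=R,\dots,1$, fix a layer from $E_j$ to a set $E_{j-1}$, with secret group $W_j$ and homomorphism $\mu_j$. The labels will lie in $E_0$.

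To *share* an element of a finite abelian group among a nonempty set $K$, give the members of $K$ uniformly random summands conditioned on having that sum. Any proper subset of these shares is uniformly distributed, whatever the shared element is.

Draw a random outcome $\omega$ as follows, with all choices independent.

1. For each part $\gamma$, draw $Q_\gamma\in G$ and $P_{\gamma,j}\in W_j$, for $j\in[R]$, uniformly. Put $M_\gamma=Q_\gamma+\sum_j\mu_j(P_{\gamma,j})$.
2. For $v\in V_\gamma$, write $f_v^j$ for the map of layer $j$ with vertex $v$ and secret $P_{\gamma,j}$. Put
$$y_v^R=Q_\gamma(v),\qquad y_v^{j-1}=f_v^j(y_v^j),\qquad y_v=y_v^0.$$
3. For all $\gamma$, $j$ and $K\in\mathcal K_{\gamma,j}$, share $P_{\gamma,j}$ among $K$.
4. Whenever $u$ informs $v$, share $y_v$ among $\{u,v\}$, viewing $E_0$ as a cyclic group.

The instance $x_v=x_v(\omega)$ is the tuple consisting of $v$, all the $M_\gamma$, and all shares given to $v$. The concept $c_\omega$ maps each $x_v(\omega)$ to $y_v(\omega)$ and is undefined elsewhere. Let $\mathcal C$ be the finite class of all $c_\omega$, and let $S_\omega=(x_v,y_v)_{v\in V}$.

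We will use three consequences of the construction:

- The instances of a key in $\mathcal K_{\gamma,j}$ determine $P_{\gamma,j}$.
- If $u$ informs $v$, then $x_u$ and $x_v$ determine $y_v$.
- The secrets $P_{\gamma,1},\dots,P_{\gamma,R}$ and any one instance determine $Q_\gamma$, and hence all labels in part $\gamma$.

**Lemma 3.7 (No Short Message).** *For every reconstruction map $\rho$, there is an $\omega$ such that no message of size at most $t$ drawn from $S_\omega$ yields a hypothesis consistent with $S_\omega$.*

**Proof.** Fix a sequence of at most $t$ vertices and a string of at most $t$ bits. Let $T$ be the set of these vertices, and take $\gamma,j,v$ from (F3). We show that $Q_\gamma(v)$ is uniform conditional on
$$\mathrm{View}=\big((x_u,y_u)_{u\in T},\ x_v\big).$$

Let $\Xi$ consist of $M_1,\dots,M_g$, all secrets except $P_{\gamma,j}$, and the labels $(y_u)_{u\in T}$. The set $T\cup\{v\}$ holds all shares of no sharing of $P_{\gamma,j}$. If it holds both shares of a label $y_w$, then $w\in T$, because no vertex of $T$ informs $v$. So every completely held sharing has its value in $\Xi$, and the other held shares are independent and uniform. Therefore, conditional on all the choices in step 1, the law of $\mathrm{View}$ depends only on $\Xi$. It suffices to show that $Q_\gamma(v)$ is uniform given $\Xi$.

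Let $U=T\cap V_\gamma$, and fix $\lambda\in\mathbb F$. Since $|U|\le a$ and $v\notin U$, some $D\in G$ vanishes on $U$ and has $D(v)=\lambda$. For each tuple $(e_u)_{u\in U}$ in $E_j$, fix a $\Delta$ as in (L3) for layer $j$ and this $D$. Consider the transformation
$$Q_\gamma\mapsto Q_\gamma+D,\qquad P_{\gamma,j}\mapsto P_{\gamma,j}-\Delta,$$
where $\Delta$ is the element chosen for the tuple $(y_u^j)_{u\in U}$.

This tuple depends only on $Q_\gamma|_U$ and the secrets at levels greater than $j$, so it is unchanged. The transformation is therefore a bijection on the choices in step 1. It preserves $M_\gamma$. By (L3), it preserves $y_u^{j-1}$ for $u\in U$, and hence $y_u$. It thus preserves $\Xi$ while adding $\lambda$ to $Q_\gamma(v)$. Since $\lambda$ was arbitrary, $Q_\gamma(v)$ is uniform given $\Xi$.

The prediction at $x_v$ is a function of $\mathrm{View}$. By (L1), the label $y_v$ determines $Q_\gamma(v)$. The prediction is therefore correct with probability at most $2^{-b}$. There are at most $(n+1)^t2^{t+1}\le2^{b-1}$ choices of vertices and bits, so all of them fail for some $\omega$. ∎

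### 3.3 Compressing the Binary Class

The next lemma is the main step. It allows the first $q$ layers to have been removed already, which will be needed in Section 4. When $q=0$, the elements $z$ below may lie in any superset of $E_0$.

**Lemma 3.8 (Rejecting Wrong Labels).** *Fix $\omega$, a nonempty set $A$ that is not easy, and $0\le q\le R$. Let $N$ be a finite nonempty set of pairs $(v,z)$ with $v\in A$ and $z\in E_q\setminus\{y_v^q\}$. One can select a key $K\subseteq A$ and, for each part that occurs in $N$, one pair $(v,z)\in N$ and one informant $u\in A$ of $v$, with the following property.*

*A fixed procedure, given $q$, the instances of the selected vertices, the selected elements $z$, and the secrets at levels at most $q$, computes sets $H_w$ for $w\in V$ such that $y_w^q\in H_w$ for all $w$, and $z'\notin H_w$ for all $(w,z')\in N$.*

**Proof.** The *depth* of $(v,z)$ is the largest $r>q$ such that
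$$z\in f_v^{q+1}\circ\dots\circ f_v^{r}(E_r),$$
or $q$ if there is no such $r$. In each part $\gamma$ that occurs in $N$, select a pair $(v,z)$ of maximum depth $r_\gamma$, and an informant of $v$ in $A$. By (F2), choose $K\subseteq A$ that belongs to $\mathcal K_{\gamma,\min\{r_\gamma+1,R\}}$ for all these parts.

In parts that do not occur in $N$, let $H_w$ contain everything. In each other part $\gamma$, recover $y_v$ using the informant, and remove the first $q$ layers to obtain $y_v^q$. Put $z^q=z$. For $j=q+1,\dots,R$, do the following.

- If $K\in\mathcal K_{\gamma,j}$, recover $P_{\gamma,j}$ from its shares. Halt if $z^{j-1}$ is not in the image of $f_v^j$.
- If $K\notin\mathcal K_{\gamma,j}$, recover $P_{\gamma,j}$ from $y_v^{j-1}$ and $z^{j-1}$ by (L2).
- Invert $f_v^j$ to obtain $y_v^j$ and $z^j$.

For $j\le r_\gamma$, the elements $y_v^{j-1}$ and $z^{j-1}$ are distinct codewords of $f_v^j$. Either branch then recovers the correct secret, and the procedure does not halt.

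If $r_\gamma<R$, the procedure halts at $j=r_\gamma+1$, knowing all secrets of part $\gamma$ up to that level. For $w\in V_\gamma$ it outputs
$$H_w=f_w^{q+1}\circ\dots\circ f_w^{r_\gamma+1}(E_{r_\gamma+1}).$$
This set contains $y_w^q$. By the maximality of $r_\gamma$, it contains no $z'$ with $(w,z')\in N$.

If $r_\gamma=R$, the procedure learns all secrets of the part. It recovers $Q_\gamma$ and outputs $H_w=\{y_w^q\}$. ∎

**Lemma 3.9 (Binary Scheme for Equality Questions).** *For every $\mathcal Y\supseteq E_0$, the class $\mathcal C_{\mathcal Y}$ has a scheme that retains at most $s+2g$ examples and uses no bits.*

**Proof.** Consider a binary sample realized by $\omega$, and let $A$ be the set of vertices that occur in it. An instance $x_u$ with $u\in A$ can be transmitted by retaining any example at $x_u$. The empty sample gets the empty message.

**Compression:** If $A$ is easy, take a witnessing set $Z$. For each $u\in Z$, retain the positive example at $x_u$ if there is one, and any example at $x_u$ otherwise. Pad with repetitions to length $s$.

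Otherwise, let $N$ consist of the pairs $(v,z)$ for which $((x_v,z),0)$ is in the sample. If $N$ is empty, send the empty message. If not, apply Lemma 3.8 with $q=0$. Transmit the key, padded to length $s$, followed by each selected negative example and an example at its informant.

**Reconstruction:** The length of the message identifies the case. For the empty message, predict $1$ everywhere.

For length $s$, consider a test point $(x_w,z)$. If $w\in Z$, predict $1$ exactly when this point was retained as a positive example. If $w\notin Z$ has an informant in $Z$, recover $y_w$ from that instance and $x_w$, and predict $\mathbb 1[z=y_w]$. This covers all $w\in A$.

For greater lengths, predict $\mathbb 1[z\in H_w]$, which is consistent with the sample by Lemma 3.8. Predictions not specified above are arbitrary. ∎

**Proof of Theorem 3.1.** For each $t$, use the frame of Lemma 3.4(a) and the layers of Lemma 3.6, with $E_0\subseteq\mathbb N$. Place the resulting classes on disjoint domains, leaving each concept undefined outside its own domain, and take their union.

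A realizable sample lies in one domain, and any retained instance identifies that domain. The empty message has the same meaning in all domains. Lemma 3.9 therefore gives a binary scheme of size $3$. Lemma 3.7 excludes a multiclass scheme of size $t$ for every $t$. ∎

**Proof of Theorem 3.2.** Use Lemma 3.4(b) with $g=R$, so that $a=R/2$. Both $\log n$ and $\log|G|$ are polynomial in $R$. Applying Lemma 3.6 $R$ times gives $\log\log|E_0|\le CR^2$ for an absolute constant $C$.

Take the largest even $R$ with $CR^2\le\log\log|\mathcal Y|$, and embed $E_0$ in $\mathcal Y$. Lemma 3.9 gives a binary scheme of size $k=3R$. By Lemma 3.7, every multiclass scheme has size greater than $R^2/2=kR/6$. ∎

**Open Problem 3.10.** The optimal factor for partial multiclass classes lies between $\Omega(\sqrt{\log\log|\mathcal Y|})$ and $O(\log\log|\mathcal Y|)$. What is its order?

## 4 Compression for Regression

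**Theorem 4.1 (Regression, Exact Compression).** *There is a partial $[0,1]$-valued class $\mathcal C$ on a countable domain such that $\mathcal C_\le$ has a scheme of size $6$ and $\mathcal C$ has no exact scheme of bounded size.*

**Theorem 4.2 (Regression, Approximate Compression).** *Fix $p\in[1,\infty]$. For every sufficiently small $\epsilon>0$, there are a finite partial $[0,1]$-valued class $\mathcal C$ and an integer $k=\Theta(\log^*(1/\epsilon))$ such that $\mathcal C_\le$ has a scheme of size $k$, while every $\epsilon$-approximate scheme for $\mathcal C$ under the $\ell_p$ loss has size $\Omega(k\log^*(1/\epsilon))$.*

We keep the construction of Section 3.2, with $g=1$, and change the layers. A threshold need not be a codeword, so we need a layer whose secret is also revealed by points lying between codewords.

### 4.1 Ordered Layers

**Definition 4.3 (Ordered Layers).** A layer between linearly ordered sets is *ordered* if every $f_{v,P}$ is strictly increasing and the following holds.

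- **(L4)** If $e<e'\le e''$ and $\theta\in E'$ satisfies $f_{v,P}(e')\le\theta\le f_{v,P}(e'')$, then $v$, $f_{v,P}(e)$ and $\theta$ determine $P$. The elements $e'$ and $e''$ need not be known.

**Lemma 4.4 (Existence of Ordered Layers).** *If $|E|=L\ge2^b$, there is an ordered layer from $E$ to a set $E'$ with $L\le|E'|\le2^{2^{2^L}}$.*

**Proof.** Identify $E$ with $[L]$. A secret is an array $P:[L]^V\to G$, and $\mu(P)$ is its entry at $(L,\dots,L)$.

For a vertex $v$, let $P^i$ be the slice of $P$ on which coordinate $v$ equals $i$. View each slice as an element of $B=G^{L^{n-1}}$. Order $B$ arbitrarily, add a new least symbol $\bot$, and order $E'=(B\cup\{\bot\})^L$ lexicographically. Define
$$f_{v,P}(e)=\big(P^1,\dots,P^{e-1},\ \bot,\ P^{e+1}-P^e,\dots,P^L-P^e\big).$$

The position of $\bot$ gives (L1). For $e<e'$, the two codewords first differ at position $e$, where $\bot<P^e$. Hence the map is strictly increasing.

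In (L4), both $f_{v,P}(e')$ and $f_{v,P}(e'')$ begin with $P^1,\dots,P^e$, so $\theta$ does too. Read $e$ from $f_{v,P}(e)$, and read these slices from $\theta$. The differences in $f_{v,P}(e)$ then give the remaining slices. This proves (L4), and taking $\theta=f_{v,P}(e')$ gives (L2).

For (L3), let $\Delta(\alpha)=D$ if $\alpha_u\ge e_u$ for all $u\in U$, and let $\Delta(\alpha)=0$ otherwise. Then $\mu(\Delta)=D$. Along each $u\in U$, the slices of $\Delta$ before $e_u$ vanish, and those from $e_u$ onward are equal. Adding $\Delta$ therefore leaves $f_{u,P}(e_u)$ unchanged.

Finally, $n\le L$, $\log|G|\le L^2$ and $L\ge4$. Hence $\log|E'|\le2L^n\log|G|\le2L^{L+2}\le2^{2^L}$. ∎

Order $E_R=\mathbb F$ arbitrarily and use these layers at all $R$ levels. Then
$$\log^*|E_0|\le3R+\log^*(2^b).\tag{1}$$
Identify $E_0$, in increasing order, with equally spaced points of $[0,1]$ that include both endpoints. Let $\mathcal C$ be the resulting class. Lemmas 3.7 and 3.8 apply to it, since they use only (L1)–(L3). As $g=1$, we write $P_j$ and $\mathcal K_j$ for the secrets and key families.

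### 4.2 Compressing the Binary Class

**Lemma 4.5 (Binary Scheme for Threshold Questions).** *The class $\mathcal C_\le$ has a scheme that retains at most $2s+4$ examples and uses no bits.*

**Proof.** Fix a binary sample realized by $\omega$, with vertex set $A$. If it has no positive example, send the empty message and predict $0$ everywhere.

If $A$ is easy, proceed as in Lemma 3.9, except that at each $u\in Z$ we retain the positive example with the smallest threshold, if there is one. At $x_u$, predict $1$ exactly on thresholds at least this large, or nowhere if there is no such example. At the other vertices of $A$, recover the label and compare it with the threshold. This message has length $s$.

Now suppose that $A$ is not easy. For an example at $(x_v,\theta)$, define
$$\theta^0=\max\{e\in E_0:e\le\theta\},\qquad\theta^j=\max\{e\in E_j:f_v^j(e)\le\theta^{j-1}\},$$
where $\max\varnothing=-\infty$. Since the layers are increasing, for every $j$,
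$$y_v\le\theta\iff y_v^j\le\theta^j.\tag{2}$$

Call a positive example *settled at level $j\ge1$* if $\theta^j=y_v^j$ or $\theta^j=\max E_j$. Either equality implies the corresponding equality at level $j+1$, so a settled example stays settled.

If a positive example is not settled at level $j$, then $y_v^j<\theta^j<\max E_j$. This gives
$$f_v^j(\theta^j)\le\theta^{j-1}<f_v^j(\max E_j).$$
By (L4), the values $v$, $y_v^{j-1}$ and $\theta^{j-1}$ then determine $P_j$.

**Compression:** Choose a positive example whose first settled level $q$ is largest, with $q=\infty$ if it is never settled. Retain this example, an example at an informant of its vertex $v$, and a key $K\subseteq A$ in $\mathcal K_{\min\{q,R\}}$, padded to length $s$. This first block has length $s+2$.

If $q\le R$, let $N$ consist of the pairs $(w,\theta^q)$ arising from negative examples $((x_w,\theta),0)$ with $\theta^q\ne-\infty$. By (2), each such pair has $\theta^q<y_w^q$. If $N$ is nonempty, apply Lemma 3.8 and append a second block of length $s+2$. The selected pair is represented by the negative example from which it arose.

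**Reconstruction:** The lengths $0$, $s$, $s+2$ and $2s+4$ distinguish the cases. From the first block, recover $y_v$ and compute $\theta^0$. For $j=1,\dots,R$, do the following.

- If $K\in\mathcal K_j$, recover $P_j$ from its shares, compute $y_v^j$ and $\theta^j$, and halt if the example is settled at level $j$.
- Otherwise, recover $P_j$ by (L4), and compute $y_v^j$ and $\theta^j$.

All steps with $j<q$ are valid and do not halt. If $q=\infty$, we obtain all secrets, hence all labels, and can answer every threshold question at the sample's instances.

Otherwise the procedure halts at $j=q$, knowing $q$ and $P_1,\dots,P_q$. It can now compute $\theta^q$ for any example. If there is a second block, obtain the sets $H_w$ from Lemma 3.8. If there is none, put $H_w=E_q$. Predict $1$ at $(x_w,\theta)$ exactly when
$$\theta^q=\max E_q\quad\text{or}\quad\theta^q\in H_w.$$

Every positive example is settled at level $q$, and $y_w^q\in H_w$, so it is predicted correctly. A negative example has $\theta^q<y_w^q\le\max E_q$, and either $\theta^q=-\infty$ or $(w,\theta^q)\in N$. It is therefore predicted correctly as well. ∎

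**Proof of Theorem 4.1.** Use the frames of Lemma 3.4(a) with ordered layers, and take the union over $t$ as in the proof of Theorem 3.1. Lemma 4.5 gives binary size $6$. Lemma 3.7 excludes every bounded exact scheme. ∎

**Proof of Theorem 4.2.** Take the largest even $R$ with $\mathrm{tow}(4R)\le1/\epsilon$, and use Lemma 3.4(b) with $g=1$. Then $R=\Theta(\log^*(1/\epsilon))$, and Lemma 4.5 gives a binary scheme of size $k=2R+4$.

Here $b=O(R^7)$ and $n\le|E_0|$. For finite $p$ and large $R$, inequality (1) gives $n(2|E_0|)^p\le\mathrm{tow}(4R)$. On the $n$-point sample $S_\omega$, an $\epsilon$-approximate hypothesis therefore has error at most
$$(n\epsilon)^{1/p}\le\frac1{2|E_0|}$$
at every point. For $p=\infty$, the same bound follows from $2|E_0|\le\mathrm{tow}(4R)$.

Consecutive labels are $1/(|E_0|-1)$ apart, so rounding to the nearest label recovers $S_\omega$ exactly. By Lemma 3.7, the scheme has size greater than $R^2/2=\Omega(k\log^*(1/\epsilon))$. ∎

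Together with Theorem B.2, this shows that the optimal factor for regression is $\Theta(\log^*(1/\epsilon))$.

**Open Problem 4.6.** Is there a family of total classes for which the ratio between the optimal compression size of $\mathcal C$ and that of $\mathcal C_{\mathcal Y}$ or $\mathcal C_\le$ is unbounded?

## Appendix A. Existence of Frames: Proof of Lemma 3.4

Both constructions start from a digraph without loops or directed $2$-cycles. For $u\ne v$, declare that $u$ informs $v$ when there is **no** arc $u\to v$. This gives (F1).

### A.1 Frames with Keys of Size One

We use the following result, whose proof builds on Haight (1973). We state it with all arcs reversed.

**Theorem A.1 (Anbalagan et al., 2015).** *For all positive integers $L$ and $t$, there is a finite digraph in which every directed cycle has length at least $L$, and for every set $T$ of at most $t$ vertices, some vertex $v$ satisfies $u\to v$ for all $u\in T$.*

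**Proof of Lemma 3.4(a).** Apply Theorem A.1 with $L=t+2$. There are no loops, so $v\notin T$, and in particular $n>t$. Index the levels by the sets $U\subseteq V$ of size at most $t+1$. The keys at level $U$ are the singletons $\{u\}$ with $u\notin U$.

A nonempty set of at most $t+1$ vertices induces an acyclic digraph. A sink of this digraph informs all its other vertices, so the set is easy. Every larger set contains a key at every level. This proves (F2).

For (F3), take a common out-neighbor $v$ of $T$ and the level $U=T\cup\{v\}$. ∎

### A.2 Frames with Few Levels

**Proof of Lemma 3.4(b).** Put $t=R^2/2$, $m=2^{R^3}$ and $\eta=m^{-4}$. Let each of the $g$ parts have $\eta^{-2t}$ vertices. Then $n=g\eta^{-2t}$ and $\log n=O(R^5)$. All estimates below are for sufficiently large $R$.

*The digraph.* Independently for each unordered pair, put an arc in one direction with probability $\eta$, an arc in the other direction with probability $\eta$, and no arc otherwise. With positive probability, both of the following hold.

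1. Every set of at most $t$ vertices has a common out-neighbor in every part.
2. Every nonempty set of $r\le m$ vertices spans fewer than $6tr$ arcs.

Indeed, the first property fails with probability at most
$$g\,n^t(1-\eta^t)^{\eta^{-2t}-t}\le g\,n^t\exp(-\eta^{-t}/2)=o(1).$$
Since $r^2\eta\le\eta^{1/2}$ for $r\le m$, the second fails with probability at most
$$\sum_{r=1}^m n^r(r^2\eta)^{6tr}\le\sum_{r\ge1}(g\eta^t)^r=o(1).$$
Fix a digraph with both properties.

*Small sets are easy.* Let $1\le|A|\le m$. By property 2, some vertex has fewer than $6t$ out-neighbors in $A$. Select it, and keep only these out-neighbors.

In every nonempty remaining set, some vertex has at most half of that set as out-neighbors, because there are no $2$-cycles. Select such a vertex, keep only its out-neighbors, and repeat. The process selects at most $2+\log(6t)\le R$ vertices. Every unselected vertex is informed by the vertex whose selection removed it. Hence $A$ is easy.

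*The keys.* Color each unordered pair of vertices independently and uniformly by a word in $[R]^g$. Put $J=R^g$ and $m_0=\lceil32J\ln n\rceil+1$.

Fix a color and a set of $r\ge m_0$ vertices. By the Chernoff bound, the probability that fewer than $\binom r2/(2J)$ of its pairs have this color is at most
$$\exp\big(-r(r-1)/(16J)\big)\le n^{-2r}.$$
Since $J\sum_{r\ge m_0}n^{-r}<1$, we can fix a coloring for which none of these events occurs.

Let $\mathcal K_{\gamma,j}$ consist of the sets of $R$ vertices whose pairs all have one color, where this color has $j$ as its $\gamma$-th letter.

*Property (F2).* For each color, every set of $r\ge m_0$ vertices contains a vertex with at least $(r-1)/(2J)\ge r/(4J)$ neighbors of that color inside the set. We have $m\ge m_0(4J)^R$, because the logarithm of the right side is $O(R^2\log R)$.

A set that is not easy has more than $m$ vertices. Starting from it, we can therefore select a vertex and pass to its neighbors of the prescribed color $R$ times. The selected vertices form a clique of any prescribed color $(j_1,\dots,j_g)$, as (F2) requires.

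*Property (F3).* Given $T$, choose a part with $|T\cap V_\gamma|\le t/g$, and a common out-neighbor $v\in V_\gamma$ of $T$. Suppose that $T\cup\{v\}$ contained a member of $\mathcal K_{\gamma,j}$ for every $j\in[R]$. These $R$ cliques would have distinct colors, so any two would share at most one vertex. Their union would have at least
$$R+(R-1)+\dots+1=\frac{R(R+1)}2>t+1$$
vertices, a contradiction. ∎

## Appendix B. Upper Bounds for Black-Box Reductions

Both reductions alternate the inflation step of AHR with the halving method (Littlestone, 1988; Floyd and Warmuth, 1995). A *$\beta$-list map* for a sample assigns to every instance $x$ a list $\Lambda(x)$ of at most $2^\beta$ labels, with $y_i\in\Lambda(x_i)$ for all $i$.

**Lemma B.1 (Pruning).** *Suppose the reconstructor knows an indexed family of at most $2^B$ functions, one of which is consistent with the sample. For every integer $\beta\ge1$, at most $B/\beta$ examples suffice to specify a $\beta$-list map.*

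**Proof.** While some example is satisfied by less than a $2^{-\beta}$ fraction of the surviving functions, send it and discard the functions that violate it. The consistent function survives, so there are at most $B/\beta$ steps. Let $\Lambda(x)$ consist of the labels assigned to $x$ by at least a $2^{-\beta}$ fraction of the survivors. ∎

**Theorem B.2 (Upper Bounds).** *Let $\mathcal C$ be a partial class, and let $k\ge1$.*

*(a) If $4\le|\mathcal Y|<\infty$ and $\mathcal C_{\mathcal Y}$ has a scheme of size $k$, then $\mathcal C$ has a scheme of size $O(k\log\log|\mathcal Y|)$.*

*(b) If $0<\epsilon\le1/2$ and $\mathcal C_\le$ has a scheme of size $k$, then $\mathcal C$ has an $\epsilon$-approximate scheme of size $O(k\log^*(1/\epsilon))$ for every $\ell_p$ loss.*

**Proof.** In each stage, the reconstructor holds a $\beta$-list map $\Lambda$. Encoding the lengths of the pieces of a stage takes $O(k)$ bits.

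(a) Start with $\Lambda(x)=\mathcal Y$ and $\beta=\lceil\log|\mathcal Y|\rceil$. Apply the binary scheme to the examples $((x_i,z),\mathbb 1[y_i=z])$ with $z\in\Lambda(x_i)$. Send its bit string and the original examples underlying its retained examples, but omit the positions of the labels $z$ in their lists.

There are at most $2^{\beta k}$ ways to fill in these positions. Each gives a binary hypothesis $h$, and hence a function that returns the first $z\in\Lambda(x)$ with $h(x,z)=1$, or a default label if there is none. The correct choice gives a function consistent with the sample.

If $\beta=1$, send the omitted bits and stop. Otherwise, Lemma B.1 gives a $\lceil\beta/2\rceil$-list map using at most $2k$ more examples. There are $O(\log\log|\mathcal Y|)$ stages, each of size $O(k)$.

(b) Let $\Gamma$ consist of $1$ and the multiples of $\epsilon$ in $[0,1]$, and round each $y_i$ up to $\bar y_i\in\Gamma$. It suffices to recover the rounded labels. For $\theta\in\Gamma$, we have $y_i\le\theta$ exactly when $\bar y_i\le\theta$. Start with $\Lambda(x)=\Gamma$ and $\beta=\lceil\log|\Gamma|\rceil$.

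Binary search for $\bar y_i$ in $\Lambda(x_i)$ asks at most $\beta$ threshold questions. Apply the binary scheme to these questions and their answers. Again send its bit string and the underlying original examples. The reconstructor can repeat the search for each retained example, so it lacks only the position of each retained question within its search.

There are at most $\beta^k$ ways to fill in these positions. Each gives a binary hypothesis, and hence a function obtained by running binary search with that hypothesis. The correct choice returns all the $\bar y_i$.

If $\beta=1$, there is only one choice, and we stop. Otherwise, Lemma B.1 gives a $\lceil\log\beta\rceil$-list map using at most $k$ more examples. There are $O(\log^*(1/\epsilon))$ stages, each of size $O(k)$. ∎
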